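# Random Maximization of a Wide Feedforward Neural Network: A Fractional Rate Before the Weibull Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the best of $n$ uniform evaluations of a Leaky ReLU network on a polytope in $\mathbb R^d$. For a fixed network, the error has a Weibull limit, governed by the last polynomial piece of the output distribution. We ask how many samples a wide network needs to reach that piece, and what the rate is until then. For Gaussian weights and width $m$, the error is of order
$$\max\left\{n^{-3/(3d-k)},\ m^{-k/(2d)}n^{-1/d}\right\},$$
where $k$ is the dimension of the face containing the maximizer. The estimate is two-sided and uniform in $n$. It is sharp up to constants for one hidden layer, and up to powers of $\log m$ at any fixed depth. For $k\ge1$, the Weibull rate sets in only at about $m^{(3d-k)/2}$ samples. Before that, the effective tail exponent is $d-k/3$.

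Keywords: Random search; random neural network; sample maximum; near-maximizers.
MSC codes: 90C26, 68T07, 60G70, 60D05.

## 1 Introduction

Evaluating a neural network $G$ is cheap, so a simple way to maximize it is to keep its largest output over independent uniform inputs. Li and Abbas-Turki (2023) analyse this method for Leaky ReLU networks. They use the fact, due to Abbas-Turki et al. (2023), that the output distribution function $F$ is piecewise polynomial. If the maximum $y^*$ is a root of multiplicity $\alpha$ of the last piece of $1-F$, they obtain a Weibull limit at rate $n^{-1/\alpha}$ and a mean-square error $O(n^{-2/\alpha})$.

Their constants depend on the coefficients and the length of the last piece. A wide network has very many pieces, and the samples may never reach the last one. We therefore ask for the convergence rate as a joint function of the sample size and the width.

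We answer this question for networks with independent Gaussian weights. For an interior maximizer, the error decreases like $n^{-3/(2d)}$ until $n$ is about $m^{3d/2}$, and like $m^{-1/2}n^{-1/d}$ afterwards. The first regime has tail exponent $2d/3$. This lies strictly between the exponent $d/2$ of a smooth nondegenerate maximum (cf. Zhigljavsky and Žilinskas (2008)) and the root multiplicity, which equals $d$.

The two scales involved are known away from the maximizer. The density of kinks is of order $m$ (Hanin and Rolnick (2019); Özkan and Hirsch (2026)), and the infinite-width limit has smoothness $3/2$ (cf. Holzmüller and Schölpple (2025)). The difficulty is that the maximizer is selected by all the neurons together, so its neighbourhood need not be typical.

The closest general result is the bound of Ota (2026), by which the $\epsilon$-near-maximizers of a Gaussian process have diameter $O(\sqrt\epsilon)$ in the canonical metric. That bound is optimal among all Gaussian processes, but here it gives only $1-F(y^*-\epsilon)=O(\epsilon^{d/2})$. In dimension one, $3/2$ scaling at extremal points is familiar from integrated Brownian motion (Sinai (1992); Groeneboom et al. (1999)), and Mönch (2026) describes the maximum of rough fractional Brownian motion. Le Doussal et al. (2011) conjecture the jump statistics of the optimizer for a related Gaussian field in higher dimensions. To our knowledge, no sharp estimate was available at finite width.

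Section 2 states the convergence rates. Section 3 describes the shape of the network near its maximum, from which the rates follow. Section 4 illustrates the sample sizes involved. The proofs are in Sections 5 and 6.

## 2 Random Maximization of a Wide Neural Network

### 2.1 The network and its sample maximum

Let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior. For $a_+>a_-\ge0$, the activation function is
$$a(x)=a_+\max\{x,0\}+a_-\min\{x,0\}=\lambda x+\kappa|x|,\qquad \lambda,\kappa>0.$$
The network has $L$ hidden layers of width $m$. With $h^0(z)=z$, it is defined by
$$\ell^l_j(z)=w^l_j\cdot h^{l-1}(z)+b^l_j,\qquad h^l_j(z)=m^{-1/2}a(\ell^l_j(z)),\qquad G(z)=v\cdot h^L(z).\tag{2.1}$$
All weights and biases are independent standard normal variables. Throughout, $c,C$ denote positive constants depending only on $D,L,a_\pm$, and Lipschitz constants are taken on $D$.

Let $y^*=\max_DG$, attained at $z^*$. We shall see that $z^*$ is unique with probability tending to one as $m\to\infty$. Let $\Gamma$ be the face of $D$ whose relative interior contains $z^*$, and let $k=\dim\Gamma$. Thus $k=d$ for an interior maximizer.

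Let $\zeta_1,\zeta_2,\dots$ be independent uniform points of $D$, independent of $G$. Write $F$ for the distribution function of $G(\zeta_1)$ given $G$, and
$$V(\epsilon):=1-F(y^*-\epsilon),\qquad R_n:=\max_{i\le n}G(\zeta_i)-y^*.$$

**Definition 2.1** *For $L=1$, we write $X\asymp X'$ if for every $\delta>0$ there are $K,m_0$ such that*
$$\mathbb P(K^{-1}\le X/X'\le K)\ge1-\delta$$
*for all $m\ge m_0$ and each value of the parameter $\epsilon$ or $n$. For $L\ge2$, we allow $K=(\log m)^C$.*

### 2.2 Convergence rates at finite width

**Theorem 2.1** *For $0<\epsilon\le1$,*
$$V(\epsilon)\asymp V_k(\epsilon):=\min\left\{\epsilon^{d-k/3},\ m^{k/2}\epsilon^d\right\}.\tag{2.2}$$

**Theorem 2.2** *For $n\ge1$,*
$$|R_n|\ \asymp\ \mathbb E[R_n^2\mid G]^{1/2}\ \asymp\ \epsilon_n:=\max\left\{n^{-3/(3d-k)},\ m^{-k/(2d)}n^{-1/d}\right\}.\tag{2.3}$$

When $z^*$ is unique, the sets $\{G>y^*-\epsilon\}$ are homothetic for small $\epsilon$. The last piece is then $V(\epsilon)=A\epsilon^d$, on a maximal interval $[0,\epsilon^*]$. In particular, $\alpha=d$.

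**Theorem 2.3** *Let $L=1$. Then $A\asymp m^{k/2}$. On the event $\{k\ge1\}$, also $\epsilon^*\asymp m^{-3/2}$, so the last piece has probability of order $1/n^*$, where*
$$n^*:=m^{(3d-k)/2}.$$

This is the threshold for the Weibull approximation when $L=1$ and $k\ge1$. Indeed,
$$\mathbb P\left((An)^{1/d}R_n\le-x\mid G\right)=(1-x^d/n)^n\quad\text{for }0\le x\le(An)^{1/d}\epsilon^*\asymp(n/n^*)^{1/d}.$$
So the Weibull limit holds if $n/n^*\to\infty$. If $n/n^*\to0$, then (2.3) gives $(An)^{1/d}|R_n|\asymp(n^*/n)^{k/(d(3d-k))}\to\infty$.

**Remark 2.1** *The three theorems remain true under any law of the weights whose density with respect to the Gaussian law is bounded uniformly in $m$. This covers Bayesian fitting with a quadratic loss $\mathcal L$ on a fixed data set, because $e^{-\mathcal L}/\mathbb Ee^{-\mathcal L}\le e^{\mathbb E\mathcal L}$. Li and Abbas-Turki (2023) suggest trying several fitted networks in the hope that one has a smaller $\alpha$. Any fixed number of such posterior draws all have $\alpha=d$, with probability tending to one.*

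We make no claim about networks trained by gradient descent. We do not know whether the logarithmic factors can be removed for $L\ge2$.

## 3 Shape of the network near its maximum

For $t\ge0$, define
$$\Delta(t):=\max\{|z-z^*|:\ z\in D,\ G(z)\ge y^*-t|z-z^*|\}.\tag{3.1}$$
If $\operatorname{Lip}f\le t$, then every maximizer of $G+f$ is within $\Delta(t)$ of $z^*$. The following conditions depend on a scale $r\in[1/m,1]$ and a number $\Lambda\ge1$.

**Assumption 3.1** *The maximizer is unique, and:*

(i) *$\operatorname{Lip}G\le\Lambda$, and $y^*-G(z)\le\Lambda\left(\sqrt r\,|z-z^*|+|z-z^*|^2/\sqrt r\right)$ for $z\in\Gamma$;*

(ii) *$\Delta(\sqrt r)\le\Lambda r$;*

(iii) *$y^*-G(z)\ge|z-z^*|/(\Lambda\sqrt m)$ for $z\in D$;*

(iv) *$y^*-G(z)\ge\operatorname{dist}(z,\operatorname{aff}\Gamma)/\Lambda$ for $z\in D$.*

For $L=1$, a *wall* is a hyperplane $\{\ell^1_j=0\}$ or the hyperplane of a facet of $D$.

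**Theorem 3.1** *Let $L=1$ and $\delta>0$. There are $\Lambda,m_0$ such that, for $m\ge m_0$ and each $r\in[1/m,1]$, the following has probability at least $1-\delta$: Assumption 3.1 holds, and every wall meeting the ball $B(z^*,1/(\Lambda m))$ contains $z^*$.*

**Theorem 3.2** *For any $L$, Assumption 3.1 holds with $\Lambda=(\log m)^C$ with a probability that tends to one, uniformly in $r\in[1/m,1]$.*

The proof of Theorem 3.1 combines two inequalities. If the maximizer is unstable, the output weights of the neurons switching near it must have a strong negative bias. Conversely, resampling those neurons bounds this bias by the square root of the instability. Hence both are bounded, with no loss from a union bound over locations.

The cases with $k\ge1$ do occur.

**Proposition 3.1** *For every $L$, $\liminf_m\mathbb P(k=d)>0$. For $L=1$, $\liminf_m\mathbb P(\Gamma=\Gamma_0)>0$ for every nonempty face $\Gamma_0$.*

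## 4 Illustration

Given $G$, the mean number of samples needed for accuracy $\epsilon$ is $1/V(\epsilon)$. Table 1 evaluates the formulas above with all constants suppressed; it is not a simulation. Using the multiplicity $\alpha=d$ alone overstates the cost, whereas extrapolating the last piece understates it.

| $d$ | $n^*$ | true order $\epsilon^{-2d/3}$ | multiplicity alone, $\epsilon^{-d}$ | last piece, $m^{-d/2}\epsilon^{-d}$ |
|---|---|---|---|---|
| 2 | $10^{9}$ | $10^{4}$ | $10^{6}$ | $10^{3}$ |
| 4 | $10^{18}$ | $10^{8}$ | $10^{12}$ | $10^{6}$ |
| 6 | $10^{27}$ | $10^{12}$ | $10^{18}$ | $10^{9}$ |

Table 1: Orders of sample sizes for $k=d$, $m=10^3$ and $\epsilon=10^{-3}$.

## 5 Appendix: Proofs in section 2

**Proof of Theorem 2.1.** Put $r=\max\{\epsilon^{2/3},1/m\}$ and $\rho=\epsilon/\sqrt r\le r$, so that $V_k(\epsilon)=\rho^k\epsilon^{d-k}$. We show that Assumption 3.1 implies
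$$V(\epsilon)\le C\Lambda^dV_k(\epsilon),\qquad V(x\epsilon)\ge c\Lambda^{-d}\sqrt x\,V_k(\epsilon)\quad(1\le x\le1/\epsilon).\tag{5.1}$$
The theorem then follows from Theorems 3.1 and 3.2.

Suppose $G(z)>y^*-\epsilon$. If $r=1/m$, then (iii) gives $|z-z^*|\le\Lambda\rho$. Otherwise $\epsilon=r^{3/2}$ and $\rho=r$. In that case either $|z-z^*|\le r$ or $G(z)\ge y^*-\sqrt r|z-z^*|$, so (ii) gives the same bound. By (iv), $z$ is also within $\Lambda\epsilon$ of $\operatorname{aff}\Gamma$. This proves the upper bound.

For the lower bound, let $r_1=\sqrt x\rho/(5\Lambda)$ and $r_2=x\epsilon/(2\Lambda)$, both at most one. By (i), $G\ge y^*-x\epsilon/4$ on $\Gamma\cap B(z^*,r_1)$. By convexity this set has $k$-volume at least $cr_1^k$. Choose $d-k$ vertices of $D$ which, together with $\Gamma$, affinely span $\mathbb R^d$. Take convex combinations of the set with these vertices, giving each vertex weight at most $cr_2$. They fill a volume at least $cr_1^kr_2^{d-k}$, and on them $G>y^*-x\epsilon$. Since $k/2+d-k\ge1/2$, (5.1) follows. □

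**Proof of Theorem 2.2.** We have $V_k(\epsilon_n)=1/n$, and $V(\epsilon)=1$ for $\epsilon>\Lambda\operatorname{diam}D$. Applying (5.1) at $\epsilon_n$ gives
$$\begin{aligned}\mathbb E[R_n^2\mid G]&=\int_0^\infty2\epsilon(1-V(\epsilon))^n\,d\epsilon\\&\le\epsilon_n^2+2\epsilon_n^2\int_1^\infty xe^{-c\Lambda^{-d}\sqrt x}\,dx+C\Lambda^2e^{-c\Lambda^{-d}/\sqrt{\epsilon_n}}\le C\Lambda^{4d+2}\epsilon_n^2.\end{aligned}$$
Markov's inequality then bounds $|R_n|$ from above.

For $\gamma\le1$ we have $V_k(\gamma\epsilon_n)\le\gamma^{2/3}/n$. Applying (5.1) at $\gamma\epsilon_n$ gives
$$\mathbb P(|R_n|<\gamma\epsilon_n\mid G)\le nV(\gamma\epsilon_n)\le C\Lambda^d\gamma^{2/3}.$$
Taking $\gamma$ to be a small multiple of $\Lambda^{-3d/2}$ proves both lower bounds. As $k$ takes $d+1$ values, Assumption 3.1 was needed at no more than $2(d+1)$ deterministic scales. □

**Proof of Theorem 2.3.** Apply Theorem 3.1 with $r=1/m$. Within $B(z^*,1/(\Lambda m))$, the domain is a cone and $G-y^*$ is positively homogeneous about $z^*$. By (iii), this ball contains $\{G>y^*-\epsilon_1\}$ for $\epsilon_1=\Lambda^{-2}m^{-3/2}$. Hence $\epsilon^*\ge\epsilon_1$, and (5.1) at $\epsilon_1$ gives $A\asymp m^{k/2}$.

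If $\epsilon^*\ge\epsilon:=Mm^{-3/2}$ with $M\ge1$, then $V(\epsilon)/V_k(\epsilon)=Am^{-k/2}M^{k/3}$. By Theorem 2.1, the probability that this happens with $k\ge1$ is arbitrarily small for large $M$ and large $m$. □

## 6 Appendix: Proofs in section 3

Write $t_0=m^{-1/2}$. Besides standard concentration and chaining inequalities (cf. Vershynin (2018)), we use two known results.

* The Mecke equation (Last and Penrose (2017), Theorems 4.1 and 4.4). For a Poisson process $\Pi$ of intensity $\nu$, we have $\mathbb E\sum_{\theta\in\Pi}\phi(\theta,\Pi)=\int\mathbb E\phi(\theta,\Pi\cup\{\theta\})\,\nu(d\theta)$, and likewise for tuples of distinct points.
* The chaining bound for half-spaces (van der Vaart and Wellner (1996), Corollary 2.2.5 and Theorem 2.6.4). For points $x_j\in\mathbb R^{d+1}$, real $c_j$, and independent standard normal $v_j$,
$$\Big\|\sup_{H}\Big|\sum_{x_j\in H}c_jv_j\Big|\Big\|_{L^p}\le C_p\Big(\sum_jc_j^2\Big)^{1/2},\tag{6.1}$$
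where $H$ ranges over open and closed half-spaces.

### 6.1 Linear tilts

Call a random function $G$ *tiltable* if there is a deterministic map $T:D\to\mathbb R^d$ such that:

* $\eta:=\operatorname{Lip}(T-\mathrm{id})\le1/(2\sqrt d)$;
* $G$ and $T$ are affine on each cell of a deterministic subdivision of $D$ into polytopes, whose vertex set we denote by $\mathcal V$;
* for every unit vector $e$, we have $G=G_e+\sigma_eN_e\,e\cdot T$, where $\sigma_e\ge c$ is deterministic and $N_e$ is standard normal and independent of $G_e$.

For any $z,z'$, one of the $2d$ signed coordinate vectors $e$ satisfies
$$e\cdot(T(z)-T(z'))\ge|z-z'|/(2\sqrt d).\tag{6.2}$$
Distinct vertices therefore have almost surely distinct values. Thus $z^*$ is unique and belongs to $\mathcal V$.

Adding $s\,e\cdot T$ shifts $N_e$ by $s/\sigma_e$, so it changes the law of $G$ by at most $C|s|$ in total variation. For $|s|\le s_0\le1$ and any functional $X\ge0$, the Gaussian density ratio also gives
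$$\mathbb E\left[X(G+s\,e\cdot T)\mathbf 1_{\{|N_e|\le1/s_0\}}\right]\le C\,\mathbb EX(G),\qquad\text{while }\ \mathbb P(|N_e|>1/s_0)\le s_0.\tag{6.3}$$

**Lemma 6.1** *Let $G$ be tiltable, and let $\mathcal N$ be the number of points of $\mathcal V$ within $\Delta(t_0)$ of $z^*$. For $N\ge1$ and $\gamma,s>0$,*
$$\mathbb P(\Delta(\gamma t_0)>0)\le\mathbb P(\mathcal N>N)+CN\gamma+Ct_0,\tag{6.4}$$
$$\mathbb P(\text{(iv) fails with }\Lambda=C/s)\le C\,\mathbb P(\Delta(s\eta)>0)+Cs.\tag{6.5}$$

Note that $\Delta(\gamma t_0)=0$ implies (iii) with $\Lambda=1/\gamma$.

**Proof.** Put $s_1=4\sqrt d\,\gamma t_0$ and $J=\lfloor t_0/(2s_1)\rfloor$. If $J=0$, (6.4) is trivial. Let $\mathcal B_e$ be the set of functions with $\mathcal N\le N$ whose maximizer changes when $s_1e\cdot T$ is added. By (6.2), if $\Delta(\gamma t_0)>0$ and $\mathcal N\le N$, then $G\in\mathcal B_e$ for some signed coordinate vector $e$.

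Consider $G_j=G+js_1e\cdot T$ for $0\le j\le J$. Any two differ by a $t_0$-Lipschitz function. Thus, from the first index with $G_j\in\mathcal B_e$ onwards, all maximizers belong to a set of at most $N$ vertices. The indices at which a given point is the maximizer form an interval. So at most $N$ of $G_0,\dots,G_{J-1}$ belong to $\mathcal B_e$. Taking expectations gives $J(\mathbb P(G\in\mathcal B_e)-Ct_0)\le N$, which proves (6.4).

Now fix a facet $\Gamma'$ with outer unit normal $\nu$. Let $\mathcal B$ be the set of functions with $z^*\in\Gamma'$ and $y^*-G(z)\ge s\,\nu\cdot(z^*-z)$ on $D$. If $z^*\in\Gamma'$ and $\Delta(s\eta)=0$, then $G'=G+s\,\nu\cdot T$ satisfies
$$G'(z^*)-G'(z)\ge s\eta|z-z^*|+s\,\nu\cdot(z^*-z)-s\eta|z-z^*|,$$
so $G'\in\mathcal B$. Hence
$$\mathbb P(G\in\mathcal B)\ge\mathbb P(z^*\in\Gamma')-\mathbb P(\Delta(s\eta)>0)-Cs.$$
This bounds $\mathbb P(z^*\in\Gamma',G\notin\mathcal B)$. The normals of the facets containing $\Gamma$ span the space orthogonal to $\Gamma$. Therefore $\operatorname{dist}(z,\operatorname{aff}\Gamma)\le C\max_\nu\nu\cdot(z^*-z)$ on $D$, the maximum being over those normals. Summing over facets proves (6.5). □

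### 6.2 Proof of Theorem 3.1

A neuron is a triple $\theta=(v,w,b)$ with standard Gaussian law $\mu$. Write $\ell(z)=w\cdot z+b$.

**Step 1. Reduction to a Poisson network.** Let
$$\mathcal C=\{\theta:|b|\le(1+\max_D|z|)|w|\},\qquad q=\mu(\mathcal C)\in(0,1).$$
Neurons outside $\mathcal C$ have walls at distance greater than one from $D$. Up to an additive constant, we can therefore write
$$G(z)=p\cdot z+\kappa t_0\sum_{\theta\in\Pi}v|\ell(z)|,\tag{6.6}$$
where $\Pi$ is the set of neurons in $\mathcal C$.

Condition on $\Pi$ and on all the $(w_j,b_j)$. Then $p$ is Gaussian with mean $p_0=\lambda t_0\sum_\Pi vw$, and $\mathbb E|p_0|^2\le C$. Its covariance is $m^{-1}\sum_{\theta_j\notin\mathcal C}a_{\operatorname{sgn}b_j}^2w_jw_j^{\top}$. By rotation invariance, this converges in probability to $\sigma^2I$ for some $\sigma>0$. Up to $o(1)$ in total variation, we thus have $p=p_0+\sigma\xi$ with $\xi$ standard normal and independent of $\Pi$.

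Let $\mathbb P^\circ$ be the law of (6.6) when $p=\sigma\xi$ and $\Pi$ is an independent Poisson process of intensity $m\mu|_{\mathcal C}$. Stirling's formula gives
$$\mathrm{Bin}(m,q)(j)=\mathrm{Poi}(mq)(j)\,\frac{\mathrm{Poi}(m-mq)(m-j)}{\mathrm{Poi}(m)(m)}\le C\,\mathrm{Poi}(mq)(j).$$
Apply the Cauchy–Schwarz inequality to the Gaussian shift on $\{|p_0|\le M\}$. Uniformly over events $\mathcal E$ concerning $(p,\Pi)$, we obtain
$$\mathbb P(\mathcal E)\le o(1)+CM^{-2}+Ce^{M^2/(2\sigma^2)}\mathbb P^\circ(\mathcal E)^{1/2}.$$
It suffices to prove the theorem under $\mathbb P^\circ$, which we now denote by $\mathbb P$. Given $\Pi$, the function $G$ is tiltable with $T=\mathrm{id}$.

The main task is to bound, independently of $m$, the finite quantity
$$\Theta:=\sup_{1/m\le r\le1}\sqrt{mr}\ \mathbb E\min\{\Delta(t_0)/r,1\}.$$

**Step 2. Larger perturbations.** We claim that
$$\mathbb P(\Delta(t)>r)\le C(1+\Theta)\,t/\sqrt r\qquad(t\ge t_0,\ r\ge1/m).\tag{6.7}$$
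Since $\Delta\le\operatorname{diam}D$, we may assume $r\le1$. We may also assume $s_0:=4\sqrt d\,t\le1$.

Suppose that $z$ attains $\Delta(t)>r$, and choose $e$ by (6.2) for the pair $z,z^*$. The maximizer $z'$ of $G+s_0e\cdot T$ satisfies
$$s_0\,e\cdot(z'-z^*)\ge s_0\,e\cdot(z-z^*)-t|z-z^*|\ge s_0r/(4\sqrt d).$$
Divide $[0,s_0]$ into $J\le Ct\sqrt m$ equal steps of length at most $t_0$. In step $j$ the maximizer moves by at most $\Delta_j$, the value of $\Delta(t_0)$ for the tilted function at the start of that step. Hence $\sum_j\min\{\Delta_j/r,1\}\ge1/(4\sqrt d)$. By (6.3), this has probability at most $Cs_0+CJ\Theta/\sqrt{mr}$. Summing over $e$ proves (6.7).

**Step 3. Neurons near a fixed point.** Fix $r\in[1/m,1]$. Partition $D$ into its intersections $Q$ with half-open cubes of side $r/\sqrt d$, and choose $z_Q\in Q$. Let $\Pi_Q$ consist of the neurons of $\Pi$ with $|\ell(z_Q)|\le2r(1+|w|)$. It includes every neuron whose wall passes within $r$ of $Q$, and every neuron with $|\ell|\le r$ somewhere on $Q$. With $\psi(x)=(1-|x|)_+$, define
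$$G_Q=\kappa t_0\sum_{\Pi_Q}v|\ell|,\qquad S(z)=-\sum_\Pi v\,\psi(\ell(z)/r),$$
$$Z_Q=\frac{\operatorname{Lip}G_Q}{\sqrt r}+\frac{\sup_Q|S|}{\sqrt{mr}}+\frac{\#\Pi_Q}{mr}.$$
The variable $Z_Q$ depends only on $\Pi_Q$, and
$$\mathbb EZ_Q^p\le C_p\quad\text{for every }p\ge1.\tag{6.8}$$
Indeed, $b$ has bounded density, so the $p$th cumulant of $\sum_{\Pi_Q}(1+|w|^2)$ is at most $C_pmr$. As $mr\ge1$, the $L^p$ norm of this sum is at most $C_pmr$. Now condition on the $(w,b)$'s and apply (6.1), using
$$\nabla G_Q=\kappa t_0\sum_{\Pi_Q}vw\operatorname{sgn}\ell,\qquad\psi(\ell/r)=\int_0^1\mathbf 1_{\{|\ell|<sr\}}\,ds.$$
This gives (6.8). The same argument for all of $\Pi$ gives $\mathbb E\operatorname{Lip}G\le C$.

**Step 4. Neurons near the maximizer.** Let $Q^*$ be the cell containing $z^*$, and put $Z^*=Z_{Q^*}$. By (6.8), there is a constant $u_0\ge1$ with $\mathbb P(Z_Q\le u_0)\ge1/2$ for all $Q$. Suppose that each event $\mathcal B_Q$ depends only on $\Pi_Q$ and has probability at most $\pi$. We claim that, for $u\ge u_0$ and $K\ge1$,
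$$\mathbb P(\mathcal B_{Q^*},\ Z^*\le u)\le CK^d\pi+C(1+\Theta)\,uK^{-1/2}.\tag{6.9}$$

Replace $\Pi_Q$ by an independent copy, obtaining a function $G^Q$ and a variable $Z_Q'$. The function $G^Q$ has the law of $G$ and is independent of $\Pi_Q$. Consider
$$\mathcal E_Q=\mathcal B_Q\cap\{z^*\in Q,\ Z_Q\le u,\ \Delta(2u\sqrt r)\le Kr\}.$$
This event is independent of $Z'_Q$. On $\mathcal E_Q\cap\{Z_Q'\le u\}$ we have $\operatorname{Lip}(G^Q-G)\le2u\sqrt r$, so the maximizer of $G^Q$ is within $(K+1)r$ of $z_Q$. Consequently,
$$\tfrac12\mathbb P(\mathcal E_Q)\le\pi\,\mathbb P(|z^*-z_Q|\le(K+1)r).$$
Summing over $Q$ gives the first term in (6.9). The second term bounds $\mathbb P(\Delta(2u\sqrt r)>Kr)$, by (6.7).

Take $\mathcal B_Q=\{Z_Q>u/2\}$ and $K=u^6$, and use (6.8) with $p=6d+2$. Then $\mathbb P(u/2<Z^*\le u)\le C(1+\Theta)u^{-2}$. Dyadic summation and integration yield
$$\mathbb P(Z^*>u)\le C(1+\Theta)u^{-2},\qquad\mathbb EZ^*\le C\sqrt{1+\Theta}.\tag{6.10}$$

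**Step 5. Instability forces a bias.** Let $z^\theta$ be the maximizer of $G+\kappa t_0v|\ell|$. By the Mecke equation, and since $v$ is centred and independent of $(w,b)$,
$$\mathbb ES(z^*)=m\,\mathbb E\int_{\mathcal C}v\left[\psi(\ell(z^*)/r)-\psi(\ell(z^\theta)/r)\right]\mu(d\theta).\tag{6.11}$$
Adding the optimality inequalities for $z^*$ and $z^\theta$ gives $v(|\ell(z^\theta)|-|\ell(z^*)|)\ge0$. So the integrand is nonnegative.

Suppose that $z$ attains $\Delta:=\Delta(t_0)>0$, and put $e=(z-z^*)/\Delta$. Restrict the integral to
$$v\ge2/\kappa,\qquad|w-2e|\le1,\qquad0\le\ell(z^*)\le r/2.$$
This set lies in $\mathcal C$ and has $\mu$-measure at least $cr$. On it, $\ell(z)\ge\ell(z^*)+\Delta$. Comparing $z^\theta$ with $z$ gives
$$y^*+\kappa t_0v|\ell(z^\theta)|\ge y^*-t_0\Delta+\kappa t_0v(\ell(z^*)+\Delta).$$
Hence $|\ell(z^\theta)|\ge\ell(z^*)+\Delta/2$, and the bracket in (6.11) is at least $\frac12\min\{\Delta/r,1\}$. With (6.10), we conclude that
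$$c\sqrt{mr}\ \mathbb E\min\{\Delta(t_0)/r,1\}\le\frac{\mathbb ES(z^*)}{\sqrt{mr}}\le\mathbb EZ^*\le C\sqrt{1+\Theta}.$$
Taking the supremum over $r$ gives $\Theta\le C\sqrt{1+\Theta}$. Therefore $\Theta\le C$.

**Step 6. Conclusion.** Condition (ii) fails with probability at most $C\Lambda^{-1/2}$, by (6.7).

For (i), the Lipschitz bound is in Step 3. Consider the scales $r_i=2^ir\le1$. By (6.10), outside probability $Cu^{-2}$ we have $Z^*\le u2^{i/2}$ at scale $r_i$, for all $i\ge0$. On $D\cap B(z^*,r_i)$, the function $G$ is then an affine function plus $G_{Q^*}$, and $\operatorname{Lip}G_{Q^*}\le ur_i/\sqrt r$. Since $z^*$ is a maximizer in the relative interior of $\Gamma$, the slope of the affine part along $\Gamma$ obeys the same bound. Thus
$$y^*-G(z)\le2ur_i|z-z^*|/\sqrt r\qquad\text{on }\Gamma\cap B(z^*,r_i).$$
If $|z-z^*|\le1/2$, choose the smallest $r_i\ge|z-z^*|$. Otherwise use the global Lipschitz bound. This proves (i).

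By (6.7), $\Delta(t_0)\le K/m$ outside probability $CK^{-1/2}$. By (6.10) at scale $K/m$, at most $Ku+C$ walls meet $B(z^*,K/m)$, outside probability $Cu^{-2}$. In that case $\mathcal N\le(Ku+C)^d$. Lemma 6.1, applied given $\Pi$ with $\eta=0$, now proves (iii) and (iv).

Finally, take $r=1/m$ and $\gamma\le1$. Let $\mathcal B_Q$ be the event that some vertex in $Q$ has distance in $(0,\gamma r]$ from some wall. It depends only on $\Pi_Q$. A vertex in the relative interior of a $j$-dimensional face is a transversal intersection of that face with $j$ neuron walls. By the Mecke equation and a change of variables in their biases, such intersections have intensity at most $Cm^j$ per unit $j$-volume. There are two ways for $\mathcal B_Q$ to occur.

* Another neuron wall passes within $\gamma r$ of the vertex. Such neurons have intensity measure at most $Cm\gamma r=C\gamma$.
* The vertex has distance in $(0,\gamma r]$ from a facet wall. The points of the face in $Q$ with this property have $j$-volume at most $C\gamma r^j$. There are none if that distance is constant on the face and $m$ is large.

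Hence $\mathbb P(\mathcal B_Q)\le C\gamma$. By (6.9) and (6.10),
$$\mathbb P(\mathcal B_{Q^*})\le Cu^{-2}+CuK^{-1/2}+CK^d\gamma.$$
Choose $u$ large, then $K$ large, then $\gamma$ small. Since $z^*$ is a vertex, the assertion about walls follows. □

### 6.3 Proofs of Theorem 3.2 and Proposition 3.1

Here $X\lesssim X'$ means $X\le(\log m)^CX'$. Assertions about the weights hold with probability tending to one.

**Proof of Theorem 3.2.**

**Step 1. Regularity.** This step is a standard count of activation patterns; compare Dirksen et al. (2025). The weight matrices $W^l$ and the bias vectors have norm at most $C\sqrt m$. Hence $|h^l|\le C$ and $\operatorname{Lip}h^l\le C$.

Each layer cuts each existing cell by at most $m$ hyperplanes, so there are at most $m^C$ cells. The Jacobian $J^l$ of $h^l$ is constant inside each of them. Let $w$ be a weight vector of the next layer, or $w=v$ if $l=L$. Gaussian tails and a union bound give, for all $z,z'$ interior to cells,
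$$|w^\top J^l(z)|\lesssim1,\qquad|w^\top(J^l(z)-J^l(z'))|\lesssim\|J^l(z)-J^l(z')\|_F.$$
In particular, $\operatorname{Lip}\ell^l_j\lesssim1$ and $\operatorname{Lip}G\lesssim1$.

Given the preceding layers, the variables $\ell^l_j(z)$, $j\le m$, are independent with densities at most one. Binomial tails, on a $1/m$-net and at dyadic levels, give
$$\#\{j:|\ell^l_j(z)|\le x\}\lesssim mx\qquad\text{for all }z\in D,\ x\ge1/m.\tag{6.12}$$
So the number of neurons vanishing somewhere in a ball of radius $x\ge1/m$ is $\lesssim mx$. Row $j$ of $J^l$ is $t_0a'(\ell_j^l)(w^l_j)^\top J^{l-1}$, and therefore
$$\|J^l(z)-J^l(z')\|_F^2\lesssim\|J^{l-1}(z)-J^{l-1}(z')\|_F^2+|z-z'|+1/m.$$
By induction, $|\nabla G(z)-\nabla G(z')|\lesssim(|z-z'|+1/m)^{1/2}$. On $D\cap B(z^*,x)$, the function $G$ is thus affine up to a function with Lipschitz constant $\lesssim\sqrt x$. Condition (i) follows as in Step 6 of Section 6.2.

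**Step 2. Approximately linear tilts.** Put $U_0=I_d$ and $U_l=(\lambda\sqrt m)^{-1}W^lU_{l-1}$, so that $\|U_l\|\le C$. Then
$$U_l^\top J^l(z)=\frac1m\sum_j\Big(1+\frac\kappa\lambda\operatorname{sgn}\ell_j^l(z)\Big)U_{l-1}^\top w^l_j\,(w^l_j)^\top J^{l-1}(z).$$
By Bernstein's inequality and a union bound over cells, the part without signs differs from $U_{l-1}^\top J^{l-1}(z)$ by $\lesssim t_0$.

For the other part, multiply the pairs $(w^l_j,b^l_j)$ by independent random signs. This preserves their law, the cells of layer $l$, and the matrix products, while randomizing the factors $\operatorname{sgn}\ell^l_j$. Hoeffding's inequality and a union bound show that this part is $\lesssim t_0$ as well.

Thus $\operatorname{Lip}(U_l^\top h^l-\mathrm{id})\lesssim t_0$ for every $l$. In particular,
$$|h^l(z)-h^l(z')|\ge c|z-z'|.\tag{6.13}$$
Put $T=U_L^\top h^L$, and decompose $v$ along $U_Le$. This shows that, given the hidden layers, $G$ is tiltable with $\sigma_e=1/|U_Le|$ and $\eta\lesssim t_0$.

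**Step 3. A local test vector.** Fix $x\in[(\log m)^2/m,1]$, and define
$$\Psi_j(z)=-t_0(x-|\ell_j^L(z)|)_+,\qquad q(z,z')=(\Psi(z)-\Psi(z'))\cdot(h^L(z)-h^L(z')).$$
With $B=|z-z'|\min\{|z-z'|,x\}$, we claim that
$$q(z,z')\ge cxB-Cm^{-6}\qquad\text{for all }z,z'\in D.\tag{6.14}$$

Given $h^{L-1}$, the quantity $q(z,z')$ is an average of $m$ independent copies of
$$Y=\big(\min\{|\ell(z')|,x\}-\min\{|\ell(z)|,x\}\big)\big(a(\ell(z'))-a(\ell(z))\big).$$
The linear part of $a$ contributes mean zero, by the symmetry $\ell\mapsto-\ell$. The absolute-value part contributes a nonnegative term. By (6.13), with probability at least $1/4$ we have both $\ell(z')-\ell(z)\ge c|z-z'|$ and $|w\cdot h^{L-1}(z)|\le C$. Given such a $w$, the bias puts $\ell(z)$ in $[0,x/2]$ with probability at least $cx$, and the nonnegative term is then at least $cB$. Hence $\mathbb EY\ge cxB$.

The variable $Y$ vanishes unless $|\ell(z)|\le x$ or $|\ell(z')|\le x$. Also $|Y|\le CB(1+|N|)^2$, where $N$ is the standardized Gaussian increment of $\ell$, which does not depend on the bias. Integrating over the bias first gives $\mathbb E|Y|^p\le p!\,x(CB)^p$ for integers $p\ge2$. By Bernstein's inequality, $q(z,z')\ge cxB$ outside probability $e^{-cmx}$. A union bound over pairs in an $m^{-6}$-net proves (6.14), since $q$ and $B$ are $C$-Lipschitz.

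By (6.12), $|\Psi(z)|\lesssim x^{3/2}$. The Gaussian maximal inequality on the same net gives
$$\mathbb E_v\max_Dv\cdot\Psi\lesssim x^{3/2},\tag{6.15}$$
where $\mathbb E_v$ integrates over $v$ only.

**Step 4. Localization.** We use Gaussian integration by parts for Gibbs measures, a standard device for disordered systems (cf. Talagrand (2011)). Put $\beta=m^3$. Let $\langle\cdot\rangle_G$ denote the average over independent points $z,z'\in D$ with density proportional to $e^{\beta G}$. Integration by parts in $v$ gives
$$\mathbb E_v\langle v\cdot\Psi(z)\rangle_G=\tfrac\beta2\,\mathbb E_v\langle q(z,z')\rangle_G.$$
By (6.14) and (6.15), it follows that
$$X(G):=\beta\big\langle|z-z'|\min\{|z-z'|/x,1\}\big\rangle_G\quad\text{satisfies}\quad\mathbb E_vX(G)\lesssim x^{-1/2}.\tag{6.16}$$

Let $t\ge t_0$ and $s_0=8\sqrt d\,t\le1$. Suppose that $z_1$ attains $\Delta(t)>x$. By (6.2), choose $f=e\cdot T$ such that
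$$\omega:=f(z_1)-f(z^*)\ge|z_1-z^*|/(2\sqrt d).$$
Then $G(z_1)\ge y^*-s_0\omega/4$. Put $\chi=\min\{1,(4(f-f(z^*))/\omega-1)_+\}$.

Where $\chi>0$, the function $G-s_0f$ is at least $s_0\omega/4$ below its value at $z^*$. Where $\chi<1$, the function $G+s_0f$ is at least $s_0\omega/4$ below its value at $z_1$. Compare with a ball of radius $m^{-4}$ about the respective maximizer. Since $\beta s_0\omega\ge cm^{3/2}$, each of these sets has Gibbs mass at most $Cm^{4d}e^{-cm^{3/2}}\le1/4$.

So $\langle\chi\rangle_{G+sf}$ increases by at least $1/2$ as $s$ goes from $-s_0$ to $s_0$. Because $\omega\ge cx$, its derivative satisfies
$$\tfrac\beta2\big\langle(\chi(z)-\chi(z'))(f(z)-f(z'))\big\rangle_{G+sf}\le CX(G+sf).$$
Thus $\int_{-s_0}^{s_0}X(G+sf)\,ds\ge c$ for one of the $2d$ choices of $f$. By (6.3) and (6.16),
$$\mathbb P(\Delta(t)>x)\le(\log m)^C\,t/\sqrt x+o(1).\tag{6.17}$$
This bound is trivial when $s_0>1$.

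**Step 5. Conclusion.** Take $t=\sqrt r$ and $x=(\log m)^{C'}r$ with $C'$ large. Then (6.17) gives (ii) if $x\le1$, and the bound $\Delta\le\operatorname{diam}D$ gives it otherwise.

In particular, $\Delta(t_0)\lesssim1/m$. By Step 1, the number of neurons vanishing in a ball of this radius is $\lesssim1$. Applying the hyperplane count layer by layer, the ball meets $\lesssim1$ cells, each with $\lesssim1$ vertices in the ball. Hence $\mathcal N\le N$ for some power $N$ of $\log m$.

Apply Lemma 6.1 given the hidden layers. Take $\gamma=1/(N\log m)$, and let $s$ be a negative power of $\log m$ with $s\eta\le\gamma t_0$. This proves (iii) and (iv). □

**Proof of Proposition 3.1.** Let $g_m=t_0\sum_jh_j^L$. The law of large numbers, applied layer by layer, shows that $g_m(z)$ converges in probability to
$$g(z)=c_1\sqrt{c_2+|z|^2}$$
for some $c_1,c_2>0$. The convergence is uniform because $\operatorname{Lip}g_m\le C$. The function $g$ is strictly convex.

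Choose $z_0$ in the relative interior of $\Gamma_0$. Let $\nu$ be the sum of the outer normals of the facets containing $\Gamma_0$, with $\nu=0$ if $\Gamma_0=D$. Then $\nu\cdot z$ is constant on $\Gamma_0$, and $\nu\cdot(z_0-z)\ge c\operatorname{dist}(z,\Gamma_0)$ on $D$. With $T$ as in Step 2 above, put
$$G'=G-M\big(g_m-\nabla g(z_0)\cdot T\big)+M'\nu\cdot T.$$
On $\Gamma_0$, this equals $G(z)-M(g(z)-\nabla g(z_0)\cdot z)$ up to a constant and $o(1)$. Chaining gives $\mathbb E_v\max_D|G|\le C$. So for a large constant $M$, with probability at least $3/4$, the maximum of $G'$ over $\Gamma_0$ is attained only in its relative interior. This suffices when $\Gamma_0=D$.

If $L=1$, then $\operatorname{Lip}G$ is bounded in probability by (6.1). For a large constant $M'$, with probability at least $3/4$, every point outside $\Gamma_0$ has a smaller value of $G'$ than its nearest point in $\Gamma_0$.

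In either case, $G'$ is maximized in the relative interior of $\Gamma_0$ with probability at least $1/2$. It is obtained from $G$ by shifting $v$ by a vector of norm at most $C(M+M')$, determined by the hidden layers. The Cauchy–Schwarz inequality for this shift gives $\mathbb P(\Gamma=\Gamma_0)\ge ce^{-C(M+M')^2}$ for large $m$. □
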